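# Quasiconvex Minimization on Locally Finite Unions of Convex Sets: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Aussel and Ye (J. Optim. Theory Appl. 139:1–16, 2008) state an existence theorem for minimizers of a lower semicontinuous quasiconvex function on a locally finite union of closed convex sets, under compactness and coercivity conditions on each set. We give a short elementary proof of its assertion on finite unions, with weaker hypotheses. Its assertion on infinite unions is false as printed, even on the real line. We prove that the printed hypotheses yield a local minimizer or an infinite descending chain of overlapping sets. In particular, a local minimizer exists if, in addition, the points common to two of the sets all lie in one weakly compact subset of the union.

**Keywords** Quasiconvex programming · Existence of minimizers · Coercivity · Disjunctive constraints

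## 1 Introduction

We study the problem

$$(\mathrm{P}_C)\qquad \min\ f(x)\quad \text{s.t.}\quad x\in C=\bigcup_{\alpha\in A}C_\alpha ,$$

where $f$ is lower semicontinuous and quasiconvex on a Banach space and the *pieces* $C_\alpha$ are closed and convex. Such constraints occur in disjunctive and bilevel programming. The union is usually nonconvex, and coercivity is assumed only piece by piece.

In Aussel–Ye [4, Theorem 3.1], the problem is asserted to have a global solution when $A$ is finite. When $A$ is infinite, it is asserted to have a local solution, provided that the union is locally finite and that, outside a weakly compact subset of $C$, a single piece suffices to describe $C$ near each point. The proof first minimizes $f$ on each piece. For this it invokes the normal operator theory of Aussel–Hadjisavvas [2], as modified in [3]. It then compares these minima with the minimum on the weakly compact set.

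Our purpose is to give an elementary proof. **The theorem cannot be proved in full as printed, because its infinite case is false** (Example 3.1). We prove the finite case in full. For the infinite case, we keep the printed hypotheses and show that the conclusion can fail only through an infinite descending chain of pieces. It follows that the printed assertion becomes true when its hypothesis on *some* local mapping (Definition 2.1) is imposed on *every* local mapping.

The simplification is to replace the normal operator by the choice of a point of least norm in a sublevel set. This also removes three regularity assumptions of [4]. The only tools needed are compactness and the weak closedness of closed convex sets.

Favoring points of small norm is a classical device in noncoercive minimization; see Baiocchi et al. [5], Auslender [1], Bertsekas–Tseng [6] and Penot [8], and see Bianchi–Pini [7] for related coercivity conditions. We claim no novelty for this device or for the resulting Proposition 3.1. The comparison with the minimum on a weakly compact set is taken from [4]. We know of no earlier source for the counterexample or the correction.

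Section 2 fixes the terminology, Sect. 3 contains the theorem, the counterexample and the proof, and Sect. 4 treats disjunctive and bilevel problems.

## 2 Preliminaries and Definitions

Throughout, $X$ is a real Banach space, with open balls $B(x,r)$ and closed balls $\overline B(x,r)$. A function $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and quasiconvex when all its sublevel sets $S_a(f)=\{x: f(x)\le a\}$ are closed and convex. The norm is an example. A *local solution* of $(\mathrm P_C)$ is a point $x\in C$ that minimizes $f$ on $B(x,r)\cap C$ for some $r>0$.

We assume that $C\neq\emptyset$ and discard empty pieces. The following notions are those of [4].

**Definition 2.1** The union $C=\bigcup_{\alpha\in A}C_\alpha$ of closed convex sets is *locally finite* if to each $x\in C$ one can assign $\rho_x>0$ and a finite set $A_x\subseteq A$ such that

$$B(x,\rho_x)\cap C\subseteq\bigcup_{\alpha\in A_x}C_\alpha. \tag{1}$$

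Such an assignment $\mathcal M$ is a *local mapping* if, moreover, $x\in C_\alpha$ for all $x\in C$ and $\alpha\in A_x$.

Every locally finite union has a local mapping: delete from $A_x$ the pieces that miss $x$, and shrink the ball to avoid these finitely many closed sets. By (1), $A_x$ is never empty. We distinguish the two sets

$$\Sigma(\mathcal M)=\{x\in C:\operatorname{card}(A_x)>1\},\qquad \Sigma=\bigcup_{\alpha\ne\beta}(C_\alpha\cap C_\beta).$$

**Remark 2.1** We always have $\Sigma(\mathcal M)\subseteq\Sigma$. Equality holds for some local mapping, since the index of any piece containing $x$ may be added to $A_x$. Thus $\Sigma$ lies in a weakly compact subset of $C$ if and only if $\Sigma(\mathcal M)$ does so for every local mapping $\mathcal M$.

**Lemma 2.1** *A lower semicontinuous quasiconvex function $f$ has weakly closed sublevel sets and attains its infimum on every nonempty weakly compact set $D$.*

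*Proof* Closed convex sets are weakly closed, by the Hahn–Banach theorem. Hence the sets $\{u\in D:f(u)\le f(x)\}$, $x\in D$, are nonempty, weakly compact and totally ordered by inclusion. They have a common point, which is a minimizer. □

## 3 Main Existence Result

We use two coercivity conditions for $f$ on a set $K\subseteq X$.

(i) The set $K\cap\overline B(0,n)$ is weakly compact for all $n\in\mathbb N$, and there is $\rho>0$ such that each $x\in K$ with $\|x\|>\rho$ admits $y_x\in K$ with $\|y_x\|<\|x\|$ and $f(y_x)\le f(x)$.

(ii) There are $\rho>0$ and $y\in K\cap\overline B(0,\rho)$ such that $K\cap\overline B(0,\rho)$ is weakly compact and $f(y)\le f(x)$ for all $x\in K$ with $\|x\|>\rho$.

**Theorem 3.1** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasiconvex. Let $C$ be a locally finite union of nonempty closed convex sets $C_\alpha$, $\alpha\in A$, each satisfying* (i) *or* (ii). *Then $f$ attains its infimum $m_\alpha$ on each $C_\alpha$, and the following hold.*

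(a) *If $A$ is finite, then $(\mathrm P_C)$ has a global solution.*

(b) *Let $\mathcal M$ be a local mapping, and let $D$ be a weakly compact set with $\Sigma(\mathcal M)\subseteq D\subseteq C$. Then $(\mathrm P_C)$ has a local solution, or there is an infinite sequence $(\alpha_k,x_k)_{k\ge1}$ such that, for all $k$,*

$$x_k\in\Big(\operatorname*{arg\,min}_{C_{\alpha_k}}f\Big)\setminus D,\qquad A_{x_k}=\{\alpha_{k+1}\},\qquad m_{\alpha_{k+1}}<m_{\alpha_k}. \tag{2}$$

(c) *If $\Sigma$ lies in a weakly compact subset of $C$, then $(\mathrm P_C)$ has a local solution.*

**Remark 3.1** The statement of [4, Theorem 3.1] differs from ours in two respects.

1. Its hypotheses on $f$ and the pieces are stronger. The inequalities between values of $f$ in (i) and (ii) are strict, and the same condition must hold on all pieces. With (i), it also requires that $f$ be radially continuous on $\operatorname{dom}f$, that $C\subseteq\operatorname{int}(\operatorname{dom}f)$, and that $\operatorname{int}S_\lambda(f)\ne\emptyset$ for $\lambda>\inf_X f$.

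2. For infinite $A$, it asserts (b) without the alternative (2).

The next example shows that this alternative cannot be omitted, even under the stronger hypotheses.

**Example 3.1** Take

$$X=C=\mathbb R,\qquad f(x)=x,\qquad C_n=[3n-2,\,3n+2]\quad(n\in\mathbb Z).$$

The function $f$ has all the regularity listed in Remark 3.1. Each $C_n$ is compact and lies in $\overline B(0,3|n|+2)$, so both (i) and (ii) hold vacuously, with strict inequalities. For $x\in\mathbb R$, choose $n$ with $|x-3n|\le 3/2$, and put $A_x=\{n\}$ and $\rho_x=1/2$. Then $B(x,\rho_x)\subseteq C_n$, so this is a local mapping, and $\Sigma(\mathcal M)=\emptyset\subseteq D:=\{0\}$.

All hypotheses of [4, Theorem 3.1] are satisfied, but $f$ has no local minimizer on $\mathbb R$. A sequence (2) is given by $\alpha_k=-k$ and $x_k=-3k-2$.

We now prove the theorem, beginning with a single piece.

**Proposition 3.1** *Let $f$ be lower semicontinuous and quasiconvex, and let $K\neq\emptyset$ satisfy* (i) *or* (ii). *Then $f$ attains its infimum on $K$.*

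*Proof* In both cases $K_\rho=K\cap\overline B(0,\rho)$ is weakly compact. By Lemma 2.1, it suffices to find, for each $x\in K$, a point $z\in K_\rho$ with $f(z)\le f(x)$.

Under (ii), take $z=x$ if $x\in K_\rho$, and $z=y$ otherwise. Under (i), fix an integer $n\ge\|x\|$. The set

$$L=\{u\in K\cap\overline B(0,n): f(u)\le f(x)\}$$

is weakly compact and contains $x$. By Lemma 2.1 applied to the norm, it has a point $z$ of least norm. If $\|z\|>\rho$, then $y_z$ would be a point of $L$ of smaller norm. Hence $z\in K_\rho$. □

*Proof of Theorem 3.1* Each $m_\alpha$ is attained by Proposition 3.1.

(a) Take a minimizer on a piece whose value $m_\alpha$ is smallest.

(b) Suppose that there is no local solution. We may assume $D\ne\emptyset$, since adding a point of $C$ to $D$ only strengthens (2). Let $\bar x$ minimize $f$ on $D$. As $\bar x$ is not a global solution, $m_{\alpha_1}<f(\bar x)$ for some $\alpha_1$.

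Given $\alpha_k$ with $m_{\alpha_k}<f(\bar x)$, let $x_k$ minimize $f$ on $C_{\alpha_k}$. Then $x_k\notin D$, so $A_{x_k}$ consists of a single index $\alpha_{k+1}$. Since $x_k$ is not a local solution, some $u\in B(x_k,\rho_{x_k})\cap C$ has $f(u)<f(x_k)$. By (1), $u\in C_{\alpha_{k+1}}$. Thus $m_{\alpha_{k+1}}<m_{\alpha_k}<f(\bar x)$, and induction gives (2).

(c) Apply (b) to any local mapping and a weakly compact $D$ with $\Sigma\subseteq D\subseteq C$. In a sequence (2), we would have $x_1\in C_{\alpha_1}\cap C_{\alpha_2}$ with $\alpha_1\ne\alpha_2$. Then $x_1\in\Sigma\subseteq D$, contrary to (2). □

**Remark 3.2**

1. The proof in [4] takes a point $x\notin D$ that minimizes $f$ on some piece, and treats it as a minimizer on the piece indexed by $A_x$. These pieces may differ: in Example 3.1, the minimizer $3n-2$ on $C_n$ has $A_{3n-2}=\{n-1\}$. Whenever this inference is correct for all such $x$, condition (2) fails already at $k=1$, and (b) gives a local solution. So our theorem covers every instance in which the argument of [4] is valid.

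2. By Remark 2.1, the hypothesis of (c) is the hypothesis of [4] imposed on every local mapping. Less is enough. In (2), the indices $\alpha_k$ are distinct and $x_k\in(C_{\alpha_k}\cap C_{\alpha_{k+1}})\setminus D$. Hence the printed assertion holds as soon as there is no infinite sequence of distinct pieces each of which meets the next outside $D$.

## 4 Applications

### 4.1 Disjunctive Programming

Let $f$, $h_1,\dots,h_l$ and $g_j$, $j\in J$, be lower semicontinuous and quasiconvex, with $\min_{j\in J}g_j(x)$ attained at every $x$. The feasible set $C$ of

$$(\mathrm{DP})\qquad \min\ f(x)\quad\text{s.t.}\quad h_i(x)\le0\ \ (i=1,\dots,l),\qquad \min_{j\in J}g_j(x)\le0$$

is the union of the closed convex sets $C_j=S_0(g_j)\cap\bigcap_i S_0(h_i)$. For infinite $J$ we use the following condition, which is implied by hypothesis (H) of [4].

(H′) Each $x\in C$ has a neighborhood $U$ and a finite set $J_x\subseteq J$ such that, for every $u\in U$, the minimum $\min_j g_j(u)$ is attained in $J_x$.

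**Corollary 4.1** *Suppose that $C\ne\emptyset$ and that each nonempty $C_j$ satisfies* (i) *or* (ii). *If $J$ is finite, then* (DP) *has a global solution. If* (H′) *holds and the feasible points satisfying at least two of the inequalities $g_j(x)\le0$ lie in a weakly compact subset of $C$, then* (DP) *has a local solution.*

*Proof* Condition (H′) gives $U\cap C\subseteq\bigcup_{j\in J_x}C_j$, so the union is locally finite. Apply Theorem 3.1(a) and (c). □

The infinite case of [4, Theorem 4.1] also needs correction. The data $f(x)=x$, $h_1=0$ and $g_j(x)=|x-3j|-2$, $j\in\mathbb Z$, satisfy its hypotheses and reproduce Example 3.1.

### 4.2 Bilevel Programming

Let $Y$ be a Banach space, and let $S(x)\subseteq Y$ be the solution set of a lower level problem with parameter $x\in X$. For lower semicontinuous quasiconvex functions $f_u,g_1,\dots,g_p$ on $X\times Y$, consider

$$(\mathrm{BL})\qquad \min\ f_u(x,y)\quad\text{s.t.}\quad y\in S(x),\qquad g_k(x,y)\le0\ \ (k=1,\dots,p).$$

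**Corollary 4.2** *Suppose that the feasible set $\Omega$ is nonempty, that the graph of $S$ is a locally finite union of closed convex sets $K_\alpha$, $\alpha\in A$, and that each $\Omega_\alpha=K_\alpha\cap\bigcap_kS_0(g_k)$ is weakly compact. If $A$ is finite, then* (BL) *has a global solution. If $\bigcup_{\alpha\ne\beta}(\Omega_\alpha\cap\Omega_\beta)$ lies in a weakly compact subset of $\Omega$, then* (BL) *has a local solution.*

*Proof* Intersecting (1) with $\bigcap_kS_0(g_k)$ shows that $\Omega$ is the locally finite union of the closed convex sets $\Omega_\alpha$. Weakly compact sets are bounded, so each nonempty $\Omega_\alpha$ satisfies (ii) for large $\rho$. Apply Theorem 3.1(a) and (c). □

The infinite cases of [4, Theorems 4.2 and 4.3] fail as printed in the same way. Take $X=Y=\mathbb R$ and $f_u(x,y)=x$. Let the lower level objective and all inequality constraint functions vanish, and let the lower level constraint set be $\mathbb R\times\{0\}$, with pieces $[3n-2,3n+2]\times\{0\}$. This set is then the graph of $S$, and Example 3.1 applies.
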